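# A Short Convergence Proof for FedDR with Inexact Proximal Steps and Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Tran-Dinh, Pham, Phan, and Nguyen on **FedDR**, a randomized Douglas–Rachford method for nonconvex federated composite optimization. The proof follows a quadratic upper model anchored at the exact proximal points, which the algorithm never computes. The users' step is then a difference of squares, and the server's step is a completion of a square. The argument covers inexact local solves, every proper sampling, and all the original stepsizes, with constants no larger than the original ones. We also state an initial condition that the original proof uses but the printed theorem omits, and show that the theorem is false without it.

## 1 Introduction

In federated learning, a server and $n$ users minimize an average of local losses plus a regularizer. Only some users take part in each round, and they solve their subproblems approximately. FedDR [10] is a Douglas–Rachford (DR) method for this setting. Its main guarantee, [10, Theorem 3.1], is that $\mathcal O(\varepsilon^{-2})$ rounds produce an $\varepsilon$-stationary point, with no convexity or similarity assumption on the losses.

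**Challenges.** Much of the original proof is spent on proximal errors. Its Lyapunov function linearizes each loss at the computed local point, whereas the proximal optimality condition holds at the exact point. Each passage between the two creates errors in both iterates and gradients, at two consecutive times. These are carried through six lemmas with four auxiliary parameters.

**Our goal and approach.** We want the same theorem without this bookkeeping. We linearize at the *exact* local points and evaluate the resulting model at the *actual* server iterate. In these variables an inexact run is an exact run with noisy messages: a user with error $e_i$ in effect receives the server's point minus $e_i$, and reports its exact reflected point plus $2e_i$. Each perturbation adds one inner product to the descent estimate.

**Contribution.**

- (a) We prove [10, Theorem 3.1] from one pathwise lemma. No gradient at an inexact local point appears, so the conversion of increments in [10, Lemma A.2] and the gradient-mismatch terms in [10, Lemmas A.4–A.5] disappear. We telescope before taking expectations, which removes the conditional recursion of [10, Lemma A.6].
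- (b) The bound holds whenever $\alpha+2\eta L<2$, and it implies the original bound with the original constants.
- (c) We isolate the condition that the initialization must satisfy. It is weaker than what the proof in [10] assumes, and neither of its two parts can be dropped.

**Related work and comparison.** The ingredients have precedents in the analysis of exact methods. The minimum value of our upper model is the DR envelope of Patrinos, Stella, and Bemporad [8], which is closely related to the merit function of Li and Pong [6]. With zero error, our users' step is the computation in Themelis and Patrinos [9, proof of Theorem 4.1], and the range $\alpha+2\eta L<2$ is theirs. We arrange that computation as a Bregman three-point identity [1].

Incrementally updated upper models come from Mairal's MISO [7]. Descent for every realization of the sampling was used for block-coordinate forward–backward and Finito/MISO methods by Latafat et al. [4, 5]. The exact local points also occur in [10], as auxiliary variables, and our estimate (13) is the one behind [10, Lemma A.3]. What we add is the treatment of errors described above. All these steps are proved below.

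We know of no other proof of the full theorem. The analysis in [9] has exact steps and full participation. The guarantee for FedADMM [11] is deduced from [10, Theorem 3.1]. The recent analysis in [3] concerns a different algorithm, with uniform sampling and a relative-error test. The asynchronous algorithm of [10] is not considered here.

**Content.** Section 2 fixes the model, and Section 3 states the algorithm and the results. Supplement A contains the proofs. Supplement B gives the two counterexamples.

## 2 The Nonconvex Composite Model

Consider
$$
\min_{x\in\mathbb R^d}\Big\{F(x):=f(x)+g(x)\Big\},\qquad f:=\frac1n\sum_{i=1}^n f_i, \tag{1}
$$
where $g$ is proper, closed, and convex. Write $[n]:=\{1,\dots,n\}$.

**Assumption 2.1 (Lower bound).** $F^\star:=\inf F>-\infty$.

**Assumption 2.2 (Smoothness).** Each $f_i:\mathbb R^d\to\mathbb R$ is differentiable with $L$-Lipschitz gradient.

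**Proximal operators.** Let $\operatorname{prox}_{\eta h}(y):=\arg\min_u\{h(u)+\frac1{2\eta}\|u-y\|^2\}$. For $0<\eta<1/L$, the problem defining $\operatorname{prox}_{\eta f_i}$ is strongly convex, so
$$
z=\operatorname{prox}_{\eta f_i}(y)\iff y=z+\eta\nabla f_i(z). \tag{2}
$$
We use three textbook facts [2]:

- $|f_i(u)-f_i(z)-\langle\nabla f_i(z),u-z\rangle|\le\frac L2\|u-z\|^2$.
- $\operatorname{prox}_{\eta g}$ is nonexpansive.
- A $1$-strongly convex function $h$ with minimizer $u^*$ satisfies $h(u^*)\le h(u)-\frac12\|u-u^*\|^2$.

**Gradient mapping.** Stationarity is measured by
$$
\mathcal G_\eta(x):=\tfrac1\eta\big(x-\operatorname{prox}_{\eta g}(x-\eta\nabla f(x))\big).
$$

**Definition 2.1.** A random point $x\in\operatorname{dom}F$ is *$\varepsilon$-stationary* for (1) if $\mathbb E\|\mathcal G_\eta(x)\|^2\le\varepsilon^2$.

## 3 FedDR and Its Convergence Bound

> **Algorithm 1 (FedDR [10]).**
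>
> *Initialization.* Choose $\alpha,\eta>0$, a point $\bar x^0=x^0\in\operatorname{dom}F$, and vectors $\tilde x^0,y_1^0,\dots,y_n^0$. Take $x_i^0\approx\operatorname{prox}_{\eta f_i}(y_i^0)$ and $\hat x_i^0:=2x_i^0-y_i^0$.
>
> *For $k=0,1,\dots$:*
>
> 1. Draw a set $\mathcal S_k\subseteq[n]$. Users outside $\mathcal S_k$ keep their variables.
> 2. Each $i\in\mathcal S_k$ computes
> $$y_i^{k+1}:=y_i^k+\alpha(\bar x^k-x_i^k),\quad x_i^{k+1}\approx\operatorname{prox}_{\eta f_i}(y_i^{k+1}),\quad \hat x_i^{k+1}:=2x_i^{k+1}-y_i^{k+1}.$$
> 3. The server computes
> $$\tilde x^{k+1}:=\tilde x^k+\tfrac1n\textstyle\sum_{i\in\mathcal S_k}(\hat x_i^{k+1}-\hat x_i^k),\qquad \bar x^{k+1}:=\operatorname{prox}_{\eta g}(\tilde x^{k+1}).$$

**Accuracies.** The sign $\approx$ means that
$$
\|x_i^k-\operatorname{prox}_{\eta f_i}(y_i^k)\|\le\epsilon_{i,k}\qquad(i\in[n],\ k\ge0).
$$
An idle user meets this requirement by keeping its previous accuracy, as in [10, Supplement A.1]. The accuracies may be random, and the errors need not be independent or centered. Put $\delta_k^2:=\frac1n\sum_i\epsilon_{i,k}^2$.

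**Initial condition.** We require
$$
\text{(I1)}\quad \tilde x^0=\frac1n\sum_{i=1}^n\hat x_i^0,\qquad\qquad
\text{(I2)}\quad \|x^0-\operatorname{prox}_{\eta f_i}(y_i^0)\|\le\epsilon_{i,0}\quad(i\in[n]).
$$
The algorithm in [10] sets $y_i^0=\tilde x^0=x^0$, and the proof in [10, Supplement A.5] additionally takes $x_i^0=x^0$. These choices imply (I1) and (I2), so we assume no more than that proof does. The printed algorithm does not enforce $x_i^0=x^0$, and Supplement B shows that the printed theorem fails as a result.

### 3.1 Convergence of Algorithm 1

**Assumption 3.1 (Proper sampling).** Each $\mathcal S_k$ is independent of everything computed before it is drawn, and $\mathbb P(i\in\mathcal S_k)=\mathbf p_i>0$. We write $\hat{\mathbf p}:=\min_i\mathbf p_i$.

Throughout, let
$$
\ell:=\eta L,\qquad \kappa:=\frac{2-\alpha-2\ell}{2\alpha(1+\ell)}.
$$

**Theorem 3.1.** *Let Assumptions 2.1, 2.2, and 3.1 and conditions (I1)–(I2) hold, and let $\alpha+2\ell<2$. For any $\gamma\in(0,\kappa)$ and $\nu>0$, set*
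$$
A:=\frac{(1+\nu)(1+\ell)^2}{\hat{\mathbf p}\,\alpha^2(\kappa-\gamma)},\qquad B:=\Big(1+\frac1\nu\Big)(1+\ell)^2,\qquad \rho:=2+\frac1{4\gamma}.
$$
*Then, for every $K\ge0$,*
$$
\eta^2\sum_{k=0}^K\mathbb E\|\mathcal G_\eta(\bar x^k)\|^2\le(A+2)\,\eta\,[F(x^0)-F^\star]+\rho A\sum_{k=0}^K\mathbb E\delta_k^2+B\sum_{k=1}^K\mathbb E\delta_k^2. \tag{3}
$$

To state the result in the form given in [10], fix $\gamma_1,\gamma_2,\gamma_4>0$ and let
$$
D:=2-\alpha(1+\ell)-2\ell^2-4\alpha\gamma_4(1+\ell^2).
$$
The stepsize rule of [10] consists of an upper bound on $\alpha$ and the condition
$$
0<\ell<\frac{\sqrt{(4-\alpha)^2-16\alpha^2\gamma_4(1+4\gamma_4)}-\alpha}{4(1+2\alpha\gamma_4)}.
$$
As a function of $\ell$, $D$ is a concave quadratic. The right-hand side is its larger root and the other root is negative, so this rule implies $D>0$. The constants of [10] are
$$
\begin{aligned}
\beta&:=\frac{\hat{\mathbf p}\alpha D}{2\eta(1+\gamma_1)(1+\ell^2)},&
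C_1&:=\frac{2(1+\ell)^2(1+\gamma_2)}{\eta^2\beta},\\
\rho_2&:=\frac{2(1+\ell)^2}{\gamma_4\eta\alpha^2}+\frac{1+\ell^2}{\eta}+\frac{\alpha D}{2\eta(1+\ell^2)\gamma_1},\quad&
C_2&:=\rho_1C_1,\\
\rho_1&:=\rho_2+\frac{1+\ell^2}{\eta},&
C_3&:=\rho_2C_1+\frac{(1+\ell)^2(1+\gamma_2)}{\eta^2\gamma_2}.
\end{aligned}
$$

**Corollary 3.1 (Theorem 3.1 of [10]).** *Let Assumptions 2.1, 2.2, and 3.1 and conditions (I1)–(I2) hold, and let $D>0$. Then, for every $K\ge0$,*
$$
\frac1{K+1}\sum_{k=0}^K\mathbb E\|\mathcal G_\eta(\bar x^k)\|^2\le\frac{C_1[F(x^0)-F^\star]}{K+1}+\frac1{n(K+1)}\sum_{k=0}^K\sum_{i=1}^n\mathbb E\big[C_2\epsilon_{i,k}^2+C_3\epsilon_{i,k+1}^2\big]. \tag{4}
$$
*If also $\sum_{k\ge0}\mathbb E\delta_k^2\le M$, then an iterate drawn uniformly from $\bar x^0,\dots,\bar x^K$ is $\varepsilon$-stationary for*
$$
K:=\Big\lfloor\frac{C_1[F(x^0)-F^\star]+(C_2+C_3)M}{\varepsilon^2}\Big\rfloor=\mathcal O(\varepsilon^{-2}).
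$$

**Remark 3.1 (Meeting the initial condition).** The server can always enforce (I1). Condition (I2) can always be met by enlarging $\epsilon_{i,0}$, which does not change the iterates. For $y_i^0=x^0$, it suffices by (2) that $\epsilon_{i,0}\ge\eta\|\nabla f_i(x^0)\|/(1-\ell)$. The choice $y_i^0=x^0+\eta\nabla f_i(x^0)$, $x_i^0=x^0$ allows $\epsilon_{i,0}=0$.

**Remark 3.2 (Prescribed accuracies).** Suppose that an active user works to a deterministic accuracy $\sigma_{i,k+1}$ in round $k$, while idle users keep theirs. Then $\mathbb E\epsilon_{i,k+1}^2=(1-\mathbf p_i)\mathbb E\epsilon_{i,k}^2+\mathbf p_i\sigma_{i,k+1}^2$, and hence
$$
\sum_{k\ge0}\mathbb E\epsilon_{i,k}^2=\frac{\epsilon_{i,0}^2}{\mathbf p_i}+\sum_{k\ge1}\sigma_{i,k}^2.
$$
Every square-summable schedule is therefore covered.

**Corollary 3.2 (Exact steps).** *In Theorem 3.1, let all $\epsilon_{i,k}=0$, and take $\alpha=1$, $\eta=\frac1{3L}$, and $\hat{\mathbf p}=\frac1n$. Then*
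$$
\frac1{K+1}\sum_{k=0}^K\mathbb E\|\mathcal G_\eta(\bar x^k)\|^2\le\frac{(128n+18)L}{3(K+1)}[F(x^0)-F^\star].
$$

The corresponding bound in [10, Corollary 3.1] has $160n$ in place of $128n+18$.

---

# Supplementary Document

## A The Analysis of Algorithm 1

### A.1 The upper model

Replace $(f_i,g,\eta)$ by $(\eta f_i,\eta g,1)$. The iterates are unchanged, while $L$, $F$, and $\mathcal G_\eta$ become $\ell$, $\eta F$, and $\eta\mathcal G_\eta$. It thus suffices to prove (3) for $\eta=1$ and $L=\ell<1$, which we assume in A.1–A.3.

Let $z_i^k:=\operatorname{prox}_{f_i}(y_i^k)$ and $e_i^k:=x_i^k-z_i^k$. By (I1) and Step 3, $\tilde x^k=\frac1n\sum_i(2x_i^k-y_i^k)$ for all $k$. Hence (2) gives
$$
y_i^k=z_i^k+\nabla f_i(z_i^k),\qquad \tilde x^k=\frac1n\sum_{i=1}^n\big(z_i^k-\nabla f_i(z_i^k)+2e_i^k\big). \tag{5}
$$
Define
$$
Q_i(u;z):=f_i(z)+\langle\nabla f_i(z),u-z\rangle+\tfrac12\|u-z\|^2,\qquad V_k(u):=g(u)+\frac1n\sum_{i=1}^nQ_i(u;z_i^k).
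$$
Then
$$
\nabla_uQ_i(u;z)=u-\big(z-\nabla f_i(z)\big), \tag{6}
$$
and, by smoothness and $\ell<1$,
$$
f_i(u)\le Q_i(u;z)\le f_i(u)+\tfrac{1+\ell}2\|u-z\|^2. \tag{7}
$$
In particular, $V_k\ge F\ge F^\star$.

### A.2 The descent property

**Lemma A.1 (Pathwise bound).** *For any sets $\mathcal S_0,\dots,\mathcal S_K$ and any admissible errors,*
$$
\frac{\alpha^2(\kappa-\gamma)}{n}\sum_{k=0}^K\sum_{i\in\mathcal S_k}\|\bar x^k-x_i^k\|^2\le F(x^0)-F^\star+\rho\sum_{k=0}^K\delta_k^2. \tag{8}
$$

*Proof.* **The users' step.** Fix $i\in\mathcal S_k$ and put
$$
a:=z_i^{k+1}-z_i^k,\qquad b:=\nabla f_i(z_i^{k+1})-\nabla f_i(z_i^k),\qquad t:=(1+\ell)\|a\|.
$$
Then $\|b\|\le\ell\|a\|$, so $\|a\pm b\|\le t$. By (5) and Step 2, $a+b=\alpha(\bar x^k-x_i^k)$.

By (6), the function $Q_i(\cdot\,;z_i^{k+1})-Q_i(\cdot\,;z_i^k)$ is affine with gradient $b-a$. By (7), its value at $z_i^k$ is at most $\frac{1+\ell}2\|a\|^2$. Since $\bar x^k-z_i^k=\frac1\alpha(a+b)+e_i^k$,
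$$
\begin{aligned}
Q_i(\bar x^k;z_i^{k+1})-Q_i(\bar x^k;z_i^k)
&\le\frac{1+\ell}2\|a\|^2+\frac{\|b\|^2-\|a\|^2}{\alpha}+\langle b-a,e_i^k\rangle\\
&\le-\kappa t^2+t\,\epsilon_{i,k}\\
&\le-(\kappa-\gamma)t^2+\frac{\epsilon_{i,k}^2}{4\gamma}.
\end{aligned}
$$
The second line uses $\frac{1+\ell}2-\frac{1-\ell^2}\alpha=-\kappa(1+\ell)^2$. Now $t\ge\alpha\|\bar x^k-x_i^k\|$, and the models of idle users do not change. Therefore
$$
V_{k+1}(\bar x^k)\le V_k(\bar x^k)-\frac{\alpha^2(\kappa-\gamma)}n\sum_{i\in\mathcal S_k}\|\bar x^k-x_i^k\|^2+\frac{\delta_k^2}{4\gamma}. \tag{9}
$$

**The server's step.** Let $k\ge1$, $w:=\bar x^k-\bar x^{k-1}$, and $\bar e:=\frac1n\sum_ie_i^k$, so that $\|\bar e\|\le\delta_k$. By (5) and (6), the function $V_k(u)-2\langle\bar e,u\rangle$ equals $g(u)+\frac12\|u-\tilde x^k\|^2$ up to a constant. It is thus $1$-strongly convex with minimizer $\bar x^k$, and
$$
V_k(\bar x^k)-V_k(\bar x^{k-1})\le2\langle\bar e,w\rangle-\tfrac12\|w\|^2\le2\delta_k^2. \tag{10}
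$$

**Summation.** By (7) and (I2),
$$
V_0(\bar x^0)\le F(x^0)+2\delta_0^2. \tag{11}
$$
Add (11), (9) for $0\le k\le K$, and (10) for $1\le k\le K$. Since $V_{K+1}(\bar x^K)\ge F^\star$, this gives (8). $\square$

### A.3 The convergence rate: proof of Theorem 3.1

Put $r_k^2:=\frac1n\sum_i\|\bar x^k-x_i^k\|^2$. The set $\mathcal S_k$ is independent of $\bar x^k$ and $x_i^k$, and it contains $i$ with probability at least $\hat{\mathbf p}$. Taking expectations in (8) therefore yields
$$
\hat{\mathbf p}\,\alpha^2(\kappa-\gamma)\sum_{k=0}^K\mathbb E r_k^2\le F(x^0)-F^\star+\rho\sum_{k=0}^K\mathbb E\delta_k^2. \tag{12}
$$

For $k\ge1$ we have $\bar x^k=\operatorname{prox}_g(\tilde x^k)$. Nonexpansiveness, (5), and $\|\bar x^k-z_i^k\|\le\|\bar x^k-x_i^k\|+\epsilon_{i,k}$ give
$$
\begin{aligned}
\|\mathcal G_1(\bar x^k)\|&\le\|\tilde x^k-\bar x^k+\nabla f(\bar x^k)\|\\
&=\Big\|\frac1n\sum_{i=1}^n\big[x_i^k-\bar x^k+e_i^k+\nabla f_i(\bar x^k)-\nabla f_i(z_i^k)\big]\Big\|\le(1+\ell)(r_k+\delta_k).
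\end{aligned} \tag{13}
$$
Hence $\|\mathcal G_1(\bar x^k)\|^2\le(1+\nu)(1+\ell)^2r_k^2+B\delta_k^2$.

For $k=0$, consider $g+\frac1n\sum_iQ_i(\cdot\,;x^0)$. This function is $1$-strongly convex, is at least $F^\star$, equals $F(x^0)$ at $x^0$, and is minimized at $x^0-\mathcal G_1(x^0)$. Thus $\|\mathcal G_1(x^0)\|^2\le2[F(x^0)-F^\star]$.

Summing these bounds over $k$, taking expectations, and applying (12) proves (3). $\square$

### A.4 The constants: proofs of the corollaries

*Proof of Corollary 3.1.* We return to general $\eta$. From $2(1+\ell^2)=(1+\ell)^2+(1-\ell)^2$ we get
$$
0<D=2\alpha(1+\ell)^2\kappa-4\alpha\gamma_4(1+\ell^2)\le2\alpha(1+\ell)^2(\kappa-\gamma_4).
$$
So $\kappa>\gamma_4>0$, and Theorem 3.1 applies with $\gamma=\gamma_4$ and $\nu=\gamma_2$. By the arithmetic–geometric mean inequality,
$$
\alpha^2\gamma_4<\alpha^2\kappa\le\tfrac12\alpha(2-2\ell-\alpha)\le\tfrac12(1-\ell)^2.
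$$
These two displays, together with $\alpha<2$, imply
$$
\eta C_1\ge\frac{(1+\gamma_2)\big[(1+\ell)^2+(1-\ell)^2\big]}{\hat{\mathbf p}\,\alpha^2(\kappa-\gamma_4)}\ge A+2,\qquad
\eta\rho_1\ge\frac{2}{\alpha^2\gamma_4}\ge2+\frac1{4\gamma_4}=\rho.
$$
Hence $\eta^2C_2\ge\rho A$. Also $\eta^2C_3\ge B$ by definition. Dividing (3) by $\eta^2(K+1)$ now gives (4).

For a uniformly drawn iterate, the expected squared norm of the gradient mapping is the left side of (4). It is at most $\big(C_1[F(x^0)-F^\star]+(C_2+C_3)M\big)/(K+1)$, which is at most $\varepsilon^2$ for the stated $K$. $\square$

*Proof of Corollary 3.2.* The error terms in (3) vanish, so we may let $\gamma,\nu\downarrow0$. Here $\ell=\frac13$ and $\kappa=\frac18$. Thus $A\to\frac{128n}9$ and $(A+2)/\eta\to\frac{(128n+18)L}3$. $\square$

## B The Role of the Initial Condition

Both examples use the initialization printed in [10], namely $y_i^0=\tilde x^0=\bar x^0=x^0$, and compute every proximal point exactly. In both, $d=1$, $g=0$, $L=1$, and $F(x)=x^2/2$, so $\mathcal G_\eta(x)=x$. The stepsizes are arbitrary subject to $\alpha+2\eta<2$. Put $q:=\frac{1-\eta}{1+\eta}\in(0,1)$.

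**Example B.1 ((I2) cannot be dropped).** Let $n=2$, $f_{1,2}(x)=x^2/2\pm x$, $x^0=0$, and all $\epsilon_{i,k}=0$. Sample one user uniformly in each round. Then $x_{1,2}^0=\mp\frac\eta{1+\eta}$, so (I1) holds. Since $x^0$ minimizes $F$, the right side of (4) is zero. However, one round gives
$$
\bar x^1=\pm\frac{q\,\alpha\eta}{2(1+\eta)}\ne0,
$$
so (4) fails for every $K\ge1$.

**Example B.2 ((I1) cannot be dropped).** Let $n=1$, $f_1(x)=x^2/2$, $x^0=1$, and $\mathcal S_k=\{1\}$. Take $\epsilon_{1,0}=1$, so that (I2) holds, and $\epsilon_{1,k}=0$ for $k\ge1$. Then $\hat x_1^k=qy_1^k$ and $\bar x^k=qy_1^k+1-q$, which gives
$$
y_1^{k+1}=y_1^k+\frac{\alpha\eta}{1+\eta}\,(2-y_1^k).
$$
Thus $y_1^k\to2$ and $\bar x^k\to1+q$. As $K\to\infty$, the left side of (4) tends to $(1+q)^2$, while the right side tends to zero.
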